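# Minimax Variance-Aware Regret for Neural Contextual Bandits, With and Without a Variance Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware neural bandit algorithms run a linear upper confidence bound (UCB) rule on the last layer of a network. For $d$ features, $T$ rounds and total noise variance $\Lambda$, Bui, Mallada and Liu (2025) bound the regret by $\tilde{\mathcal O}(\sqrt{dT}+d\sqrt\Lambda)$ plus a residual term. That term depends on the neural tangent kernel (NTK) norm of the part of the reward that the features miss. We introduce Anchored-$\sigma^2$-LinUCB, whose regret is $\tilde{\mathcal O}(d+d\sqrt\Lambda)$ plus an explicit residual term, with no condition on the width or training of the network. We prove matching lower bounds. For fixed dimensions and depth, they determine the minimax regret up to logarithmic factors, jointly in the horizon, the number of arms, the total variance and the residual norm. We do this both when an oracle reveals the variances and when they are hidden. In contrast to linear bandits, the two rates differ polynomially. The lower bounds also show that no choice of width makes the residual term negligible for all rewards of bounded NTK norm.

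## 1 Introduction

In a stochastic contextual bandit, an agent is shown $K$ arms in each of $T$ rounds. Each arm is described by a context vector. The agent pulls one arm, sees a noisy reward, and is compared with an agent that knows the mean reward of every context.

Neural UCB methods model this mean with a deep network. NeuralUCB (Zhou et al., 2020) explores in the space of all weights, whereas Neural-LinUCB (Xu et al., 2022) explores only in the $d$-dimensional last layer. Bui et al. (2025) combine the latter with the variance-weighted regression of Zhou et al. (2021). For noise bounded by one, their main theorem gives regret $\tilde{\mathcal O}(\sqrt{dT}+d\sqrt\Lambda)$ plus a residual term, provided that an oracle supplies a variance bound in every round.

This leaves three questions. Is a term of order $\sqrt T$ needed when the noise is small? What does the residual really cost? Can the oracle be dropped without loss?

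We answer all three. Let the contexts lie on the sphere $\mathbb S^p\subset\mathbb R^{p+1}$, and let the residual have NTK norm at most $S$. The answers are expressed through

$$
\begin{aligned}
\Psi_0&=S\,\big(T\min\{K,T\}\big)^{\frac{2p-1}{4p}},\\
\Psi_1(\Lambda)&=\min\Big\{\big(\Lambda (ST)^{2p}\big)^{\frac1{2p+2}},\ \big(\Lambda^{p+1}K^p(ST)^{2p}\big)^{\frac1{4p+2}}\Big\},\\
\Psi_2(\Lambda)&=\min\Big\{(ST)^{\frac{2p}{2p+1}},\ \big(\sqrt K\,ST\big)^{\frac{2p}{3p+1}},\ \big(K\sqrt\Lambda\,ST\big)^{\frac{2p}{4p+1}}\Big\}.
\end{aligned}\tag{1}
$$

With the oracle, the residual costs $\Psi_{\rm or}=\Psi_0+\Psi_1$. Without it, the residual costs $\Psi_{\rm pr}=\Psi_0+\Psi_1+\Psi_2$.

| Method | Rewards | Variance oracle | Regret, up to logarithms |
|---|---|---|---|
| Zhao et al. (2023) | linear | no | $d+d\sqrt\Lambda$ |
| Kassraie and Krause (2022) | NTK ball | no | $T^{(2p+1)/(2p+2)}$ |
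| Bui et al. (2025), Thm. 4.5 | linear + NTK residual | yes | $\sqrt{dT}+d\sqrt\Lambda+{}$residual term of Eq. 3 |
| Thm. 4.1 | linear + NTK residual | yes | $d+d\sqrt\Lambda+d^2\Psi_{\rm or}(\Lambda)$ |
| Thm. 4.2 | linear + NTK residual | no | $d+d\sqrt\Lambda+d^2\Psi_{\rm pr}(1+\Lambda)$ |

*Table 1: Regret guarantees. Constants that depend on $p$ and on the depth are omitted.*

The algorithm rests on two ideas. (1) Before the last layer is fitted, a local polynomial average of past features and rewards, called the *anchor*, is subtracted. This nearly cancels the residual. (2) The cells on which anchors are computed are split when they have been *offered* too often or have absorbed too much variance. A few cells may be very inaccurate, but none is used for long.

Our contributions, compared with earlier results in Tab. 1, are the following.

- We give an oracle algorithm and a practical algorithm that needs no variance information (Thms. 4.1 and 4.2). Both allow adaptive contexts and martingale noise. Neither needs a wide network, Lipschitz gradients or a nonsingular NTK matrix.
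- We prove that $\Psi_{\rm or}$ and $\Psi_{\rm pr}$ are the minimax rates in $(T,K,\Lambda,S)$, up to logarithms (Thm. 4.3 and Cor. 4.4).
- We thereby determine the value of the oracle. For two arms on the circle, with $S=1$ and $1\le\Lambda\le\sqrt T$, the minimax regret is $\tilde\Theta((\Lambda T)^{1/3})$ with it and $\tilde\Theta((\Lambda T^2)^{1/5})$ without it.

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|\mathbf z\|_{\mathbf A}^2=\mathbf z^\top\mathbf A\mathbf z$. The letter $C$ denotes absolute constants. The letters $c,c_0,c_1,\dots$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that depend only on $p$ and the depth $L$. A tilde hides powers of $\log(T/\delta)$. Throughout, $T,K\ge2$ and $p,d,L\ge1$.

### 2.1 Problem setting

In round $t$ the agent sees contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,K}\in\mathbb S^p$, which may depend on the past. It pulls arm $a_t$ and receives $r_t=h(\mathbf x_{t,a_t})+\xi_t$, where $h$ is unknown. Let $\mathcal G_t$ be the history up to and including the choice of $a_t$. As in Bui et al. (2025), the noise satisfies

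$$
|\xi_t|\le1,\qquad \mathbb E[\xi_t\mid\mathcal G_t]=0,\qquad \mathbb E[\xi_t^2\mid\mathcal G_t]\le\sigma_t^2\le1,\tag{2}
$$

where $\sigma_t$ is $\mathcal G_t$-measurable. We put

$$
\Lambda=\sum_{t=1}^T\sigma_t^2,\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{a\in[K]}h(\mathbf x_{t,a})-h(\mathbf x_{t,a_t})\Big).
$$

### 2.2 Variance-aware UCB with a deep representation

A network with current weights $\mathbf w_{t-1}$ produces features $\boldsymbol\phi_{t,a}=\boldsymbol\phi(\mathbf x_{t,a};\mathbf w_{t-1})\in\mathbb R^d$. We abbreviate $\mathbf x_t=\mathbf x_{t,a_t}$ and $\boldsymbol\phi_t=\boldsymbol\phi_{t,a_t}$. Bui et al. (2025) take $d=p+1$ and run variance-weighted linear UCB on these features. For noise bound $R$ and width $m$, their Thm. 4.5 states the regret bound

$$
\tilde{\mathcal O}\big(R\sqrt{dT}+d\sqrt\Lambda\big)+\tilde{\mathcal O}\big(\ell_{\rm Lip}L^3d^{5/2}m^{-1/6}\,T\,\|\mathbf r-\tilde{\mathbf r}\|_{\mathbf H^{-1}}\big).\tag{3}
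$$

Here $\mathbf r$ and $\tilde{\mathbf r}$ list the mean rewards and the network outputs at all $TK$ contexts. The constant $\ell_{\rm Lip}$ is a Lipschitz constant of the network's gradient, and $\mathbf H$ is the Gram matrix of the following kernel, up to normalization.

**Definition 2.1** (NTK; Jacot et al., 2018). Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$. Starting from $\Sigma^{(0)}(u)=\tilde\Sigma^{(0)}(u)=u$, set

$$
\Sigma^{(l)}=\kappa_1(\Sigma^{(l-1)}),\qquad \tilde\Sigma^{(l)}=\tilde\Sigma^{(l-1)}\kappa_0(\Sigma^{(l-1)})+\Sigma^{(l)}.
$$

The normalized NTK is $\kappa(\mathbf x,\mathbf y)=(\tilde\Sigma^{(L)}+\Sigma^{(L)})(\mathbf x^\top\mathbf y)/(L+2)$. It satisfies $\kappa(\mathbf x,\mathbf x)=1$. We write $\mathcal H$ for its reproducing kernel Hilbert space (RKHS) on $\mathbb S^p$.

**Assumption 2.2.** The features satisfy $\|\boldsymbol\phi_{t,a}\|_2\le1$. For a known $S\in[0,1]$, there exist $\boldsymbol\theta^*$ and $g$ with $\|\boldsymbol\theta^*\|_2\le1$ and $\|g\|_{\mathcal H}\le S$ such that

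$$
h(\mathbf x_{t,a})=\langle\boldsymbol\theta^*,\boldsymbol\phi_{t,a}\rangle+g(\mathbf x_{t,a})\qquad\text{for all }t\in[T],\ a\in[K].
$$

The pair $(\boldsymbol\theta^*,g)$ may be chosen in hindsight, and the network may be trained by any rule. If $\|h\|_{\mathcal H}\le S$, the decomposition holds with $\boldsymbol\theta^*=\mathbf 0$. Other bounds on the noise and on the norms reduce to these by rescaling.

When $\mathbf H$ is nonsingular, the least norm of an admissible $g$ is $\|\mathbf r-\tilde{\mathbf r}\|_{\mathbf H^{-1}}$ with $\tilde r_{t,a}=\langle\boldsymbol\theta^*,\boldsymbol\phi_{t,a}\rangle$. Thus $S$ plays the role of the norm in Eq. 3. Bui et al. write the running estimate of $\boldsymbol\theta^*$ in $\tilde{\mathbf r}$, while the decomposition in their proof (their Lemma A.2) uses $\boldsymbol\theta^*$, as ours does.

## 3 Anchored Variance-Aware Linear Upper Confidence Bound Algorithm

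### 3.1 Oracle algorithm

After its pull, the oracle algorithm is told $v_t=\sigma_t^2$.

**Regressors.** All estimates use the weighting rule of Zhao et al. (2023). A *regressor* with threshold $\tau\in(0,1]$ stores some rounds $s$, each with an input $\mathbf z_s$ and a weight $\lambda_s$. It maintains

$$
\mathbf A=T^{-2}\mathbf I+\sum_s\lambda_s\mathbf z_s\mathbf z_s^\top,\qquad \omega_s(\mathbf z)=\lambda_s\,\mathbf z^\top\mathbf A^{-1}\mathbf z_s .
$$

It *covers* $\mathbf z$ if $\|\mathbf z\|^2_{\mathbf A^{-1}}\le\tau$. A round is stored only if its input is not covered. Its weight is then $\lambda_s=\tau/\|\mathbf z_s\|^2_{\mathbf A^{-1}}<1$, computed before $\mathbf A$ is updated.

**Local features.** Let $Q\subset\mathbb R^{p+1}$ be a half-open dyadic cube, and rescale it to $[0,1)^{p+1}$. The vector $\boldsymbol\psi_Q(\mathbf x)\in\mathbb R^q$ lists the $q=\binom{2p+1}{p}$ monomials of degree at most $p$ in the rescaled coordinates, each multiplied by the constant $c_0\ge1$ of Lemma A.1. Put

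$$
\gamma=\log\frac{4T^2}{\delta},\quad \iota=\lceil25\gamma\rceil,\quad \Gamma=5d\iota,\quad m_0=1+2q\log(1+c_0^2qT^3),\quad \hat S=c_0m_0S .
$$

A hat on a function from Eq. 1 means that $S$ is replaced by $\hat S$. In this subsection $\Psi=\Psi_{\rm or}$.

**Epochs and layers.** Each epoch uses a guess $\bar\Lambda$ of the total variance, initially $T^{-4}$, and the budget

$$
B=\max\{1,\sqrt{\bar\Lambda},\hat\Psi(\bar\Lambda)\}.
$$

It has one layer for each integer $\ell\ge1$ with $\epsilon_\ell=2^{-\ell}\ge B/T$. A layer with accuracy $\epsilon=\epsilon_\ell$ owns one *linear regressor* on $\mathbb R^d$, with threshold $\tau_{\rm lin}=\min\{1,d\epsilon/B\}$.

If $\epsilon<\hat S$, the layer also owns a partition of the sphere into *cells*. Its parameters are

$$
D=\min\Big\{\Big(\frac{\hat S}{\epsilon}\Big)^{2p},\Big(\frac{KT\hat S^2}{B\epsilon}\Big)^{\frac p{p+1}}\Big\},\quad N=\Big\lceil\frac{KT}{D}\Big\rceil,\quad V=\frac{\bar\Lambda}{D},\quad \tau_{\rm loc}=\min\Big\{1,\frac{\epsilon}{\iota\rho}\Big\},\tag{4}
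$$

with $\rho=\sqrt V$. We have $D\ge1$ because $B\le T\epsilon$. The initial cells are the dyadic cubes with side in $(D^{-1/p}/2,D^{-1/p}]$ that meet the sphere. Each cell owns $J=(d+2)\iota+1$ *local regressors* on $\mathbb R^q$, with threshold $\tau_{\rm loc}$.

**Anchors.** Consider an arm with context $\mathbf x$ in cell $Q$ and with features $\boldsymbol\phi$. Suppose that all local regressors of $Q$ cover $\boldsymbol\psi_Q(\mathbf x)$. Each of them then yields a point

$$
\sum_s\omega_s(\boldsymbol\psi_Q(\mathbf x))\,(\boldsymbol\phi_s,r_s)\in\mathbb R^{d+1}.\tag{5}
$$

The arm's *anchor* $(\bar{\boldsymbol\phi},\bar r)$ is the lexicographically first point that lies in the convex hull of every $J-\iota$ of these $J$ points. Such a centerpoint exists by Helly's theorem, since any $d+2$ of these subfamilies have a common member. In a layer without cells, every arm has the anchor $(\mathbf 0,0)$.

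The layer *resolves* the arm if the anchor is defined and the linear regressor covers $\mathbf z=\boldsymbol\phi-\bar{\boldsymbol\phi}$. It then predicts

$$
\hat h_\ell=\bar r+\sum_s\omega_s(\mathbf z)\,(r_s-\bar r_s).\tag{6}
$$

This sum runs over the rounds stored in the linear regressor, and $\bar r_s$ is the anchor value that the pulled arm had in round $s$. By convention, layer $0$ has $\epsilon_0=1$, resolves every arm, and predicts $0$.

**Algorithm 1** (Anchored-$\sigma^2$-LinUCB). For $t=1,\dots,T$:

1. Observe the contexts and compute the features.
2. For each arm $a$, let $\ell(a)$ be the largest $\ell$ such that layers $0,\dots,\ell$ all resolve $a$.
3. Pull an arm $a_t$ that maximizes $\hat h_{\ell(a)}(a)+\Gamma\epsilon_{\ell(a)}$. Obtain $r_t$ and $v_t$.
4. If layer $\ell(a_t)+1$ exists, store round $t$ in one of its regressors. If the anchor of $a_t$ is undefined there, use the first local regressor of its cell $Q$ that does not cover $\boldsymbol\psi_Q(\mathbf x_t)$. Otherwise use the linear regressor, with input $\boldsymbol\phi_t-\bar{\boldsymbol\phi}$.
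5. In every layer, retire each cell that has now contained an offered context in $N$ rounds, or whose stored rounds satisfy $\sum_sv_s>V$. Replace it by its dyadic children that meet the sphere, with empty regressors.
6. If $\sum_{s\le t}v_s>\bar\Lambda$, set $\bar\Lambda=2\sum_{s\le t}v_s$, discard all layers, and begin a new epoch.
7. Update the network weights by any rule.

**Remark 3.1** (Why a centerpoint is used). A single local average can be spoiled by one rare, large noise value. Guarding against this in every cell would cost a polynomial factor in $T$. Median-of-means avoids that cost, but the quantity whose median we need is $r-\langle\boldsymbol\theta^*,\boldsymbol\phi\rangle$, and $\boldsymbol\theta^*$ is unknown. A centerpoint is an approximate median for every linear functional at once.

### 3.2 Practical algorithm

Without the oracle, we use the errors of online gradient descent as variance proxies. Let $\Phi_t=(\boldsymbol\phi_t,\kappa(\mathbf x_t,\cdot))\in\mathbb R^d\oplus\mathcal H$. Starting from $f_1=0$, and never restarting, compute

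$$
\zeta_t=r_t-\langle f_t,\Phi_t\rangle,\qquad f_{t+1}=f_t+\tfrac14\zeta_t\Phi_t,\qquad \hat\sigma_t^2=\min\{\zeta_t^2,4\}.
$$

**Theorem 3.2.** In every round, $\mathbb E[\hat\sigma_t^2\mid\mathcal G_t]\ge\mathbb E[\xi_t^2\mid\mathcal G_t]$. Under Asm. 2.2, $\sum_t\hat\sigma_t^2\le16+2\sum_t\xi_t^2$.

See Apd. A.1 for the proof. The practical algorithm is Alg. 1 with $v_t=\hat\sigma_t^2$, initial guess $\bar\Lambda=1$, $\Psi=\Psi_{\rm pr}$, and

$$
\rho^2=\min\big\{\max\{V,1\},\ VKT\epsilon/B\big\}.\tag{7}
$$

It uses $J=1$, so the anchor is the single point in Eq. 5. The first choice in Eq. 7 makes the noise small in every cell. The second makes it small on average over cells.

## 4 Theoretical analysis

Both upper bounds hold on an event whose definition does not involve $(\boldsymbol\theta^*,g)$. This is why that pair may be chosen in hindsight.

**Theorem 4.1.** Suppose that Eq. 2 and Asm. 2.2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the oracle algorithm satisfies

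$$
\mathrm{Regret}(T)\le C\,d\,\iota^4\big(1+\sqrt\Lambda\big)+c\,d^2\iota^7\,\Psi_{\rm or}(\Lambda).
$$

**Theorem 4.2.** Under the same conditions, with probability at least $1-\delta$, the practical algorithm satisfies

$$
\mathrm{Regret}(T)\le C\,d\,\iota^5\big(1+\sqrt\Lambda\big)+c\,d^2\iota^8\,\Psi_{\rm pr}(1+\Lambda).
$$

Here $\Lambda$ may be taken to be the sum of the true conditional variances of the pulled arms.

Both theorems are proved in Apd. A.2. Neither algorithm is given $\Lambda$. The next result shows that the residual terms cannot be improved, even if a bound on $\Lambda$ is given.

**Theorem 4.3.** Let $T^{-1/2}\le S\le1$ and $0\le\Lambda_0\le T$. Consider instances that satisfy Eq. 2, have contexts fixed in advance, have $\|h\|_{\mathcal H}\le S$ with $h\in[0,1]$ at the contexts, and have $\Lambda\le\Lambda_0$ surely.

1. Every algorithm, even one that is told all $\sigma_t$ in advance, has $\mathbb E\,\mathrm{Regret}(T)\gtrsim\Psi_{\rm or}(\Lambda_0)$ on some such instance.
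2. If $\Lambda_0\ge1$, every algorithm that is not told the $\sigma_t$ has $\mathbb E\,\mathrm{Regret}(T)\gtrsim\Psi_{\rm pr}(\Lambda_0)$ on some such instance.

The instances can be chosen so that the NTK matrix of all $TK$ contexts is positive definite.

The proof is given in Apd. A.4.

**Corollary 4.4.** Fix $d,p,L$, and let $T^{-1/2}\le S\le1$ and $1\le\Lambda_0\le T$. Under Eq. 2, Asm. 2.2 and $\Lambda\le\Lambda_0$, the minimax expected regret is $\tilde\Theta(\Psi_{\rm or}(\Lambda_0))$ with the oracle and $\tilde\Theta(\Psi_{\rm pr}(\Lambda_0))$ without it. This holds uniformly in $K\ge2$.

**Remark 4.5** (Regret comparison with Eq. 3). In the first term of Eq. 3, $\sqrt{dT}$ is replaced by $d$. This was known for $S=0$ (Zhou and Gu, 2022; Zhao et al., 2023). The new point is that the residual does not bring a $\sqrt T$ term back. For $S=1$ and bounded $K$ and $\Lambda$, our entire bounds are

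$$
\tilde{\mathcal O}\big(T^{\frac12-\frac1{4p+2}}\big)\ \text{ with the oracle},\qquad \tilde{\mathcal O}\big(T^{\frac12-\frac1{8p+2}}\big)\ \text{ without it}.
$$

**Remark 4.6** (The residual term cannot be dropped). Bui et al. (2025), following Xu et al. (2022), regard the second term of Eq. 3 as negligible when the reward has bounded NTK norm and $m\ge T^3$. For large $\Lambda$ and $S=1$, our bounds exceed what then remains of Eq. 3, and every valid bound must. Indeed, for $K=2$, $S=1$ and $\Lambda_0=T$, Thm. 4.3 forces regret $\gtrsim T^{(3p+1)/(4p+2)}\ge T^{2/3}$ on every algorithm, at every width. Note that $\ell_{\rm Lip}$ and $\tilde{\mathbf r}$ in Eq. 3 depend on the network, and hence on $m$. Our residual terms contain no such quantities.

**Remark 4.7** (Regret comparison of the two versions). Let $\Lambda_*$ be the minimum of the first two entries of $\Psi_2$. For $\Lambda\ge\Lambda_*$ we have $\Psi_2(\Lambda)\le\Lambda_*\le\Psi_1(\Lambda)$, so the oracle is worth at most logarithmic factors. Below this threshold it can be worth a power of $T$. For $S=1$ and bounded $K$, the minimax rates are as follows.

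| Total variance | With the oracle | Without the oracle |
|---|---|---|
| $1\le\Lambda\le T^{2p/(3p+1)}$ | $\Lambda^{\frac{p+1}{4p+2}}T^{\frac p{2p+1}}$ | $\Lambda^{\frac p{4p+1}}T^{\frac{2p}{4p+1}}$ |
| $T^{2p/(3p+1)}\le\Lambda\le T$ | $\Lambda^{\frac{p+1}{4p+2}}T^{\frac p{2p+1}}$ | $\Lambda^{\frac{p+1}{4p+2}}T^{\frac p{2p+1}}$ |

## 5 Related work

**Neural and kernel bandits.** Kassraie and Krause (2022) obtain regret $\tilde{\mathcal O}(T^{(2p+1)/(2p+2)})$ on the NTK ball. This is the first entry of $\Psi_1(T)$ for $S=1$. For bounded $K$, the exponent of $T$ in the second entry of $\Psi_1(T)$ also follows by combining Foster and Rakhlin (2020) with online Sobolev regression (Zadorozhnyi et al., 2021). Recent minimax results of Ma and Scarlett (2026) and Hu and Simchi-Levi (2026) concern the dependence on the horizon.

The closest nonparametric result is that of Iwazaki and Takeno (2025). They give noiseless and variance-dependent rates for Matérn kernels of smoothness $\nu>1/2$. Their setting has one fixed action set and independent sub-Gaussian noise with known variance proxies. The large-$K$ values of $\Psi_0$ and $\Psi_1$ are the $\nu=1/2$ analogues of their rates. To our knowledge, the joint dependence on $K$ and $\Lambda$, the rate $\Psi_0$ for $K<T$, and the rate $\Psi_2$ are new.

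**Variance-aware algorithms.** For linear rewards, regret $\tilde{\mathcal O}(d+d\sqrt\Lambda)$ is attained with known variances (Zhou and Gu, 2022) and with unknown ones (Zhao et al., 2023). He and Gu (2025) match it for large action sets. Oh et al. (2025) carry the bound of Bui et al. to dueling feedback and keep the $\sqrt{dT}$ term. Jia et al. (2024) treat general classes through the eluder dimension and distinguish variances revealed before the pull from variances set after it. Their upper bounds involve both the eluder dimension and the log-cardinality of the class, which are polynomially large in $T$ for a discretized NTK ball.

**Origins of the techniques.** Layers go back to Auer (2002). The regressor weights and the form of their dimension-free noise bound come from Zhao et al. (2023). He et al. (2022) use such weights to absorb errors whose sum is bounded. Splitting dyadic cubes by their mass is the idea of Birman and Solomjak (1967). Partitions and local polynomials were used for bandits by Janz et al. (2020) and Liu et al. (2021). Subtracting local averages in a partially linear model is due to Robinson (1988). For median-of-means, see Lugosi and Mendelson (2019). Our hard instances combine the independent copies of Abe and Long (1999) with the safe arm, hidden good arm and action-dependent variance of Jia et al. (2024).

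## 6 Conclusion

We determined the variance-dependent minimax regret of $K$-armed neural contextual bandits up to logarithmic factors, for fixed dimensions and depth. The last layer costs $\tilde{\mathcal O}(d+d\sqrt\Lambda)$. The part of the reward that it misses costs $\Psi_{\rm or}$ when variances are revealed and $\Psi_{\rm pr}$ when they are hidden. The gap between oracle and practical algorithms is therefore a property of the problem at small variance, and it closes at large variance.

## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- N. Aronszajn (1950). Theory of reproducing kernels. *Trans. AMS* 68.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- B. Bercu and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.
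- M. Birman and M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- H. M. Bui, E. Mallada and A. Liu (2025). Variance-aware linear UCB with deep representation for neural contextual bandits. *AISTATS*. arXiv:2411.05979.
- N. Cesa-Bianchi, P. Long and M. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.* 7.
- L. Chen and S. Xu (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*. arXiv:2009.10683.
- T. Dupont and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- D. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- J. He and Q. Gu (2025). Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
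- J. He, D. Zhou, T. Zhang and Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- H. Hu and D. Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- S. Iwazaki and S. Takeno (2025). Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363.
- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- D. Janz, D. Burt and J. González (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.
- Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei (2024). How does variance shape the regret in contextual bandits? *NeurIPS*. arXiv:2410.12713.
- P. Kassraie and A. Krause (2022). Neural contextual bandits without regret. *AISTATS*. arXiv:2107.03144.
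- Y. Liu, Y. Wang and A. Singh (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- G. Lugosi and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: A survey. arXiv:1906.04280.
- C. Ma and J. Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Y. Oh, J. Park and T. Paik (2025). Neural variance-aware dueling bandits with deep representation and shallow exploration. arXiv:2506.01250.
- P. Robinson (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.
- H. Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- P. Xu, Z. Wen, H. Zhao and Q. Gu (2022). Neural contextual bandits with deep representation and shallow exploration. *ICLR*.
- O. Zadorozhnyi, P. Gaillard, S. Gerchinovitz and A. Rudi (2021). Online nonparametric regression with Sobolev kernels. Preprint.
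- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*.
- D. Zhou and Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- D. Zhou, Q. Gu and C. Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- D. Zhou, L. Li and Q. Gu (2020). Neural contextual bandits with UCB-based exploration. *ICML*.

---

# Supplementary Material

**Limitations.**

1. The algorithms need $T$, $S$ and the constant $c_0$. The constant $c$ in the upper bounds grows at least exponentially with $p$, and we do not claim that the factor $d^2$ is optimal.
2. The results are statistical, and we report no experiments. The word "practical" means only that no oracle is used. Exact centerpoints are expensive to compute when $d$ is large.
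3. The lower bound $\Psi_2$ uses variances that depend on earlier pulls, as Eq. 2 permits. We do not claim it for noise that is independent across rounds.

## A Proofs

We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. When analyzing the practical algorithm we take $\sigma_t^2=\mathbb E_t\xi_t^2$. This is allowed because that algorithm never sees $\sigma_t$ and its bound increases with $\Lambda$.

### A.1 Proof of Theorem 3.2

Write $\zeta_t=\xi_t+\mu_t$, where $\mu_t$ is $\mathcal G_t$-measurable. Let $\mu_t'$ be $\mu_t$ clipped to $[-1,1]$. Since $|\xi_t|\le1$, we have $(\xi_t+\mu_t')^2\le\min\{\zeta_t^2,4\}$. Taking $\mathbb E_t$ gives the first claim.

The second claim uses the argument of Cesa-Bianchi et al. (1996). Let $f^*=(\boldsymbol\theta^*,g)$. Then $\|f^*\|^2\le2$, $\|\Phi_t\|^2\le2$ and $\langle f^*-f_t,\Phi_t\rangle=\zeta_t-\xi_t$. Hence

$$
\|f_{t+1}-f^*\|^2-\|f_t-f^*\|^2\le-\tfrac12\zeta_t(\zeta_t-\xi_t)+\tfrac18\zeta_t^2\le-\tfrac18\zeta_t^2+\tfrac14\xi_t^2 .
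$$

Summing over $t$ gives $\sum_t\zeta_t^2\le16+2\sum_t\xi_t^2$. ∎

### A.2 Proof of Theorems 4.1 and 4.2

We use five lemmas, which are proved in Apd. A.3. A cell is *live* from its creation until it is retired or its epoch ends. Steps 5 and 6 of Alg. 1 guarantee two facts at the start of every round $t$. First, $\sum_{s<t}v_s\le\bar\Lambda$. Second, the rounds stored in any live cell satisfy $\sum_sv_s\le V$.

**Lemma A.1** (Square-summable local errors). There is $c_0\ge1$ with the following property. Let $\|g\|_{\mathcal H}\le S$. For every dyadic cube $Q$ of side at most $1$, there are $\boldsymbol\beta_Q$ with $\|\boldsymbol\beta_Q\|_2\le S$ and $e_Q\ge0$ such that $|g-\langle\boldsymbol\beta_Q,\boldsymbol\psi_Q\rangle|\le e_Q$ on $Q\cap\mathbb S^p$. Moreover,

$$
\sum_{Q:\ \mathrm{side}(Q)\le\alpha}e_Q^2\le c_0^2S^2\alpha\qquad\text{for all }\alpha\in(0,1].
$$

**Lemma A.2** (Deterministic properties of a regressor). Consider a regressor on $\mathbb R^k$ with threshold $\tau$ that has stored $n$ rounds, with inputs of norm at most $Z$. Define its *noise level* by $U=\tau^{-1/2}\|\sum_s\lambda_s\mathbf z_s\xi_s\|_{\mathbf A^{-1}}$.

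1. We have $n\tau\le2k\log(1+T^3Z^2)$.
2. If $\mathbf z$ is covered, then
$$|\omega_s(\mathbf z)|\le\tau,\qquad \Big\|\mathbf z-\sum_s\omega_s(\mathbf z)\mathbf z_s\Big\|_2\le\frac1T,\qquad \Big|\sum_s\omega_s(\mathbf z)\xi_s\Big|\le\tau U.$$
3. Storing round $t$ changes $U$ to a value $U'$ with $U'^2\le U^2+2b_t\xi_t+\xi_t^2$, where $b_t$ is $\mathcal G_t$-measurable and $|b_t|\le U$.

Local inputs have $Z^2\le c_0^2q$. The sum in Eq. 5 has at most $T-1$ coefficients, each of modulus at most $1$, so linear inputs have $Z\le T$. Part 1 therefore gives

$$
n\tau_{\rm loc}\le m_0-1\ \text{ for local regressors},\qquad n\tau_{\rm lin}\le d\iota\ \text{ for linear regressors}.\tag{8}
$$

**Lemma A.3** (The good event). With probability at least $1-\delta$, we have $\sum_t\xi_t^2\le2\Lambda+\gamma$, and the following hold in every layer of every epoch.

1. At the start of each round, the linear regressor has $U\le\iota B$.
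2. (Oracle.) At the start of each round, at most $\iota$ local regressors of any live cell have $U^2>V$.
3. (Practical.) Let $U_Q$ be the largest noise level of the regressor of $Q$ at the start of a round in which $Q$ is live. Then $U_Q^2\le\iota^2\max\{V,1\}$ for every $Q$, and $\sum_QU_Q^2\le\iota^2\bar\Lambda$.

**Lemma A.4** (Cost of the cells). In every layer with cells, $\epsilon D\le\hat\Psi(\bar\Lambda)$ and $\rho D\le\hat\Psi(\bar\Lambda)$. Moreover $N\le2KT/D$, and at most $cD$ cells are ever live at the start of a round.

For an arm whose anchor is defined, the *anchor error* is

$$
\eta=g(\mathbf x)-\big(\bar r-\langle\boldsymbol\theta^*,\bar{\boldsymbol\phi}\rangle\big),\qquad\text{so that}\qquad h(\mathbf x)-\bar r=\langle\boldsymbol\theta^*,\boldsymbol\phi-\bar{\boldsymbol\phi}\rangle+\eta.\tag{9}
$$

**Lemma A.5** (Anchor errors). On the good event, for every layer of every epoch there are numbers $E_t\ge0$, indexed by the rounds of the epoch, with $\sum_tE_t\le B$. Every arm of round $t$ whose anchor is defined in that layer satisfies $|\eta|\le3\epsilon+E_t$.

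#### A.2.1 Regret of one epoch

We work on the good event and fix an epoch.

*Prediction error.* Suppose that a layer resolves an arm in round $t$. Write $\omega_s=\omega_s(\mathbf z)$, and let $\eta_s$ be the anchor error of the arm pulled in a stored round $s$. By Eqs. 6 and 9,

$$
h(\mathbf x)-\hat h_\ell=\eta+\Big\langle\boldsymbol\theta^*,\mathbf z-\sum_s\omega_s\mathbf z_s\Big\rangle-\sum_s\omega_s\eta_s-\sum_s\omega_s\xi_s .
$$

We bound the moduli of the four terms using Lemmas A.2, A.3 and A.5 and Eq. 8.

- The first is at most $3\epsilon+E_t$.
- The second is at most $1/T\le\epsilon$.
- The third is at most $3\epsilon n\tau_{\rm lin}+\tau_{\rm lin}B\le3d\iota\epsilon+d\epsilon$.
- The fourth is at most $\tau_{\rm lin}\iota B\le d\iota\epsilon$.

Since $4+d\le d\iota$, we obtain, with the layer now shown in the notation,

$$
|h(\mathbf x)-\hat h_\ell|\le\Gamma\epsilon_\ell+E_{t,\ell}.\tag{10}
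$$

This also holds for $\ell=0$ with $E_{t,0}=0$, because $|h|\le2$ at the contexts.

*Optimism.* Apply Eq. 10 to an optimal arm and to $a_t$. The choice in step 3 then shows that the regret of round $t$ is at most

$$
\min\{4,\,2\Gamma\epsilon_{\ell(a_t)}\}+2\sum_\ell E_{t,\ell}.
$$

*Summation.* The second term contributes at most $2B$ per layer. For the first term, note that a round stored in a layer of accuracy $\epsilon$ has $\epsilon_{\ell(a_t)}=2\epsilon$. There are three kinds of rounds.

- A round that is not stored has $\epsilon_{\ell(a_t)}<2B/T$. Such rounds contribute at most $4\Gamma B$ in total.
- The linear regressor of a layer stores at most $\max\{d\iota,\iota B/\epsilon\}$ rounds. They contribute at most $4d\iota+4\Gamma\iota B$.
- The local regressors of a layer store at most $cDJm_0\max\{1,\iota\rho/\epsilon\}$ rounds. Each contributes at most $4\Gamma\epsilon$. Since $J\le4d\iota$ and $m_0\lesssim\iota$, Lemma A.4 bounds their total by $cd^2\iota^4\hat\Psi(\bar\Lambda)$.

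There are at most $\log_2T\le\iota$ layers. The regret of the epoch is therefore at most

$$
Cd\iota^3B+cd^2\iota^5\hat\Psi(\bar\Lambda),\tag{11}
$$

where the second term is absent if no layer has cells.

The guess $\bar\Lambda$ lies in $[T^{-4},8T]$ and at least doubles between epochs, so there are at most $\iota$ epochs. In Eq. 1, every exponent of $S$ is at most $1$ and every exponent of $\Lambda$ is at most $1/2$. Hence

$$
\hat\Psi\lesssim\iota\Psi,\qquad \Psi(x\Lambda)\le\sqrt x\,\Psi(\Lambda)\quad\text{for }x\ge1.\tag{12}
$$

#### A.2.2 Proof of Theorem 4.1

Every epoch has $\bar\Lambda\le\max\{T^{-4},2\Lambda\}$. It remains to check that the initial guess is harmless.

If $\hat S\ge1/T$, then $T^{-4}\le\hat S^2/T^2$, and Eq. 1 gives

$$
\hat\Psi_1(T^{-4})\le\hat S\min\big\{T^{\frac{p-1}{p+1}},K^{\frac14}\big\}\le\hat S\min\big\{T^{\frac{2p-1}{2p}},(KT)^{\frac{2p-1}{4p}}\big\}=\hat\Psi_0.
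$$

If $\hat S<1/T$, then $\hat\Psi_1(T^{-4})\le1$ and no layer has cells. In both cases, summing Eq. 11 over the epochs and using Eq. 12 proves the theorem. ∎

#### A.2.3 Proof of Theorem 4.2

By Thm. 3.2 and Lemma A.3, every epoch has $\bar\Lambda\le32+8\Lambda+4\gamma\le\iota(1+\Lambda)$. Summing Eq. 11 over the epochs and using Eq. 12 proves the theorem. ∎

### A.3 Proof of Lemmas A.1–A.5

#### A.3.1 Proof of Lemma A.1

Let $\nu=(p+2)/2$. We use three published facts.

- The RKHS of $\tilde\Sigma^{(L)}$ on $\mathbb S^p$ is contained in that of the Laplace kernel $e^{-\|\mathbf x-\mathbf y\|_2}$ on $\mathbb S^p$ (Chen and Xu, 2021, Thm. 1).
- The RKHS of the Laplace kernel on $\mathbb R^{p+1}$ is the Sobolev space $H^\nu(\mathbb R^{p+1})$, with an equivalent norm (Wendland, 2005, Ch. 10).
- On the unit cube, the $H^\nu$ distance from a function $G$ to the polynomials of degree less than $\nu$ is at most $c|G|_{H^\nu}$. Here $|\cdot|_{H^\nu}$ is the top-order seminorm, of Slobodeckij type if $\nu$ is not an integer (Dupont and Scott, 1980).

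The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients. So $\Sigma^{(L)}$ and $\tilde\Sigma^{(L)}-\Sigma^{(L)}$ are positive semidefinite kernels, and $\kappa$ and $\tilde\Sigma^{(L)}$ have the same RKHS as sets. Inclusions between RKHSs are bounded, and a function in the RKHS of a restricted kernel has an extension of the same norm (Aronszajn, 1950). Thus $g$ extends to some $G$ with $\|G\|_{H^\nu(\mathbb R^{p+1})}\lesssim S$.

Since $\nu-(p+1)/2=1/2$, the space $H^\nu$ embeds into the bounded $\frac12$-Hölder functions. Rescale a cube $Q$ to the unit cube and apply the third fact. This gives a polynomial $P_Q$ of degree less than $\nu$, hence at most $p$, with

$$
e_Q:=\sup_Q|G-P_Q|\lesssim\mathrm{side}(Q)^{1/2}\,|G|_{H^\nu(Q)}.
$$

The squared seminorm is superadditive over disjoint cubes. The cubes of side $2^{-i}$ therefore satisfy $\sum_Qe_Q^2\lesssim2^{-i}S^2$. Summing over all $i$ with $2^{-i}\le\alpha$ gives a bound $\lesssim S^2\alpha$.

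Finally, $\sup_Q|P_Q|\le\sup|G|+e_Q\lesssim S$. All norms on a finite-dimensional space are equivalent, so the coefficient vector of $P_Q$ in rescaled coordinates has norm $\lesssim S$. Take $c_0$ large, and let $\boldsymbol\beta_Q$ be this vector divided by $c_0$. ∎

#### A.3.2 Proof of Lemma A.2

Each stored round multiplies $\det\mathbf A$ by exactly $1+\tau$. The eigenvalues of $T^2\mathbf A$ are at most $1+T^3Z^2$. Since $\log(1+\tau)\ge\tau/2$, part 1 follows.

The matrix $\mathbf A$ only grows, so at all times after round $s$ is stored,

$$
\|\lambda_s\mathbf z_s\|_{\mathbf A^{-1}}^2\le\lambda_s\tau\le\tau.\tag{13}
$$

The first and third bounds of part 2 now follow from the Cauchy–Schwarz inequality. For the second, we have $\mathbf z-\sum_s\omega_s(\mathbf z)\mathbf z_s=T^{-2}\mathbf A^{-1}\mathbf z$ and $\|\mathbf A^{-1}\mathbf z\|_2\le T\|\mathbf z\|_{\mathbf A^{-1}}\le T$.

For part 3, let $\mathbf m=\sum_s\lambda_s\mathbf z_s\xi_s$ before the update, and let $\mathbf A'$ be the updated matrix. Expand $\tau U'^2=\|\mathbf m+\lambda_t\mathbf z_t\xi_t\|^2_{\mathbf A'^{-1}}$ and put $b_t=\tau^{-1}\lambda_t\mathbf z_t^\top\mathbf A'^{-1}\mathbf m$. The claim follows from $\mathbf A'\succeq\mathbf A$ and Eq. 13. ∎

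#### A.3.3 Proof of Lemma A.3

By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever exceeds $e^\gamma$ with probability at most $e^{-\gamma}$. We apply this to at most $2T^2+2(T+1)+T\le4T^2$ supermartingales, so the total failure probability is at most $\delta$.

Each round is stored in at most one regressor, and the choice is $\mathcal G_t$-measurable. We may therefore index the nonempty regressors, and likewise the nonempty cells, by their first stored round. For a set of rounds, write $W=\sum_s(\xi_s^2+\sigma_s^2)$.

*Step 1: noise levels.* Fix a regressor and a level $y$ with $y^2=2^i/T<T^2$, where $i\ge0$ is an integer. There are at most $2T$ such levels. Consider the stored rounds up to and including the first one after which $U>y$. In these rounds $|b_s|\le y$. Put $X_s=4\gamma b_s\xi_s/y^2$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp\sum_s(X_s-\frac12X_s^2-\frac12\mathbb E_sX_s^2)$ is a supermartingale (Bercu and Touati, 2008). Outside its failure event,

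$$
2\sum_sb_s\xi_s\le\tfrac12y^2+4\gamma W .
$$

If $U$ crosses $y$, then Lemma A.2(3) gives $y^2<\frac12y^2+(4\gamma+1)W$ at that time, and so $y^2<10\gamma W$.

Lemma A.2(3) also gives $U\le T$ at all times. Whenever $U^2>1/T$, there is thus a level with $y^2<U^2\le2y^2$. Since $W$ is nondecreasing, at all times

$$
U^2\le1/T+20\gamma W,\tag{14}
$$

where $W$ runs over the rounds stored so far in the regressor.

*Step 2: from $W$ to the $v_s$.* For random variables $Y_s\in[0,1]$, both $\exp\sum_s(Y_s-2\mathbb E_sY_s)$ and $\exp\sum_s(\frac12\mathbb E_sY_s-Y_s)$ are supermartingales. We apply them along the sequence of all rounds, and along the rounds stored in each cell.

The first, with $Y_s=\xi_s^2$, gives $\sum\xi_s^2\le2\sum\sigma_s^2+\gamma$. For the practical algorithm, the second, with $Y_s=\hat\sigma_s^2/4$ and the first claim of Thm. 3.2, gives $\sum\sigma_s^2\le2\sum\hat\sigma_s^2+8\gamma$. For both algorithms, every prefix of each of these sequences therefore satisfies $W\le6\sum v_s+25\gamma$. Hence

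$$
1+20\gamma W\le\iota^2\max\Big\{1,\sum_sv_s\Big\}.\tag{15}
$$

Part 1 follows from Eqs. 14 and 15, since $\sum_{s<t}v_s\le\bar\Lambda\le B^2$ and $B\ge1$. The first bound of part 3 follows in the same way, using the rounds stored in $Q$.

For the second bound of part 3, sum Eq. 14 over the at most $T$ nonempty cells of the layer. Their sets of stored rounds are disjoint, and only rounds before the last round of the epoch enter the $U_Q$. Now apply Eq. 15 to the sequence of all rounds and use $\bar\Lambda\ge1$.

*Step 3: most local regressors are accurate.* Fix a cell of the oracle algorithm, with noise levels $U_1,\dots,U_J$. Define

$$
\Pi=\exp\Big(-\frac1V\sum_s\sigma_s^2\Big)\prod_{i=1}^J\Big(1+\frac{U_i^2}{V}\Big),
$$

where the sum runs over the rounds stored in the cell. A stored round $t$ changes only one $U_i$. By Lemma A.2(3),

$$
\mathbb E_t\big[1+U_i'^2/V\big]\le1+U_i^2/V+\sigma_t^2/V\le(1+U_i^2/V)\,e^{\sigma_t^2/V}.
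$$

So $\Pi$ is a supermartingale. While the cell is live, $\sum_s\sigma_s^2\le V$. If $k$ of its regressors have $U_i^2>V$, then $2^k\le e\Pi\le e^{\gamma+1}$, and hence $k\le\iota$. ∎

#### A.3.4 Proof of Lemma A.4

We use one observation repeatedly: if $X^aB^b\le Y^{a+b}$ with $a,b>0$ and $B\ge Y>0$, then $X\le Y$. To bound $X$ by a minimum from Eq. 1, we prove such an inequality for each entry of the minimum. We then apply the observation to the smallest entry, which is at most $B$.

By Eq. 4 and $\epsilon\ge B/T$,

$$
DB^{2p}\le(\hat ST)^{2p},\qquad D^{p+1}B^{2p}\le K^p(\hat ST)^{2p},\qquad D(D\epsilon)^p\le(KT\hat S^2/B)^p.\tag{16}
$$

*The quantity $X=\epsilon D$.* Eq. 4 gives $X\le\hat S^{2p}\epsilon^{1-2p}$ and $X^{p+1}\le\epsilon(KT\hat S^2/B)^p$. The first bound yields $XB^{2p-1}\le\hat S^{2p}T^{2p-1}$. Next, multiply the first bound by the $(2p-1)$-th power of the second and take $p$-th roots. This yields

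$$
X^{2p+1}B^{2p-1}\le\hat S^{4p}(KT)^{2p-1}.
$$

Hence $\epsilon D\le\hat\Psi_0$. In particular $D\le B/\epsilon\le T$, and so $N\le2KT/D$.

*The quantity $X=\sqrt{D\bar\Lambda}$.* Eq. 16 gives

$$
X^2B^{2p}\le\bar\Lambda(\hat ST)^{2p},\qquad X^{2p+2}B^{2p}\le\bar\Lambda^{p+1}K^p(\hat ST)^{2p}.
$$

Hence $\sqrt{D\bar\Lambda}\le\hat\Psi_1(\bar\Lambda)$. For the oracle algorithm, this quantity is $\rho D$.

*The practical algorithm.* By Eq. 7, $\rho D\le\sqrt{D\bar\Lambda}+X$, where $X=\min\{D,\sqrt{D\epsilon\bar\Lambda KT/B}\}$. Since $X\le D$, Eq. 16 gives $XB^{2p}\le(\hat ST)^{2p}$ and $X^{p+1}B^{2p}\le(\sqrt K\hat ST)^{2p}$. It also gives

$$
X^{2p+1}\le D(D\epsilon)^p(\bar\Lambda KT/B)^p\le\big(K\sqrt{\bar\Lambda}\,\hat ST\big)^{2p}B^{-2p}.
$$

Hence $X\le\hat\Psi_2(\bar\Lambda)$.

*The number of cells.* At most $c\alpha^{-p}$ dyadic cubes of side $\alpha\le1$ meet the sphere, so there are at most $cD$ initial cells. Each round offers contexts in at most $K$ cells, so at most $KT/N\le D$ cells are retired by the first rule of step 5. Before the last round of the epoch, at most $\bar\Lambda/V=D$ cells are retired by the second rule. Each retirement creates at most $2^{p+1}$ cells. ∎

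#### A.3.5 Proof of Lemma A.5

In a layer without cells, $|\eta|=|g(\mathbf x)|\le S\le\epsilon$, and we take $E_t=0$.

Otherwise, consider an arm in a cell $Q$ whose anchor is defined. Let $(\boldsymbol\phi',r')$ be the point of Eq. 5 given by one local regressor, and let $U$ be that regressor's noise level. By Asm. 2.2,

$$
r'-\langle\boldsymbol\theta^*,\boldsymbol\phi'\rangle=\sum_s\omega_s\big(g(\mathbf x_s)+\xi_s\big).
$$

Replace $g$ by $\langle\boldsymbol\beta_Q,\boldsymbol\psi_Q\rangle$ at $\mathbf x$ and at all $\mathbf x_s$. Lemmas A.1 and A.2 and Eq. 8 give

$$
\big|g(\mathbf x)-r'+\langle\boldsymbol\theta^*,\boldsymbol\phi'\rangle\big|\le e_Q\Big(1+\sum_s|\omega_s|\Big)+\frac ST+\tau_{\rm loc}U\le m_0e_Q+\epsilon+\tau_{\rm loc}U.\tag{17}
$$

For the oracle algorithm, at least $J-\iota$ regressors have $\tau_{\rm loc}U\le\epsilon$, by Lemma A.3(2). The anchor is a convex combination of their points, and the left side of Eq. 17 is convex in $(\boldsymbol\phi',r')$. In this case put $\chi_Q=\epsilon$. For the practical algorithm put $\chi_Q=\tau_{\rm loc}U_Q$. In both cases,

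$$
|\eta|\le m_0e_Q+\epsilon+\chi_Q\le3\epsilon+E_Q,\qquad E_Q:=(m_0e_Q-\epsilon)_++(\chi_Q-\epsilon)_+.
$$

Let $E_t$ be the largest $E_Q$ among the live cells that contain a context of round $t$. A cube is a cell of the layer at most once, and it contains offered contexts in at most $N$ rounds while it is live. So $\sum_tE_t\le N\sum_QE_Q$. We bound the two parts of this sum using $(x-\epsilon)_+\le x^2/(4\epsilon)$.

*Approximation part.* Every cell has side at most $D^{-1/p}$, so Lemma A.1 gives $\sum_Q(m_0e_Q)^2\le\hat S^2D^{-1/p}$. If $D$ equals the first entry in Eq. 4, this bound is $\epsilon^2$, and all positive parts vanish. If $D$ equals the second entry, then

$$
N\sum_Q(m_0e_Q-\epsilon)_+\le\frac{2KT}{D}\cdot\frac{\hat S^2D^{-1/p}}{4\epsilon}=\frac B2 .
$$

*Noise part.* This part vanishes for the oracle algorithm. By Lemma A.3(3), it also vanishes for the practical algorithm when $\rho^2=\max\{V,1\}$. In the remaining case $\rho^2=VKT\epsilon/B$, and the same lemma gives

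$$
N\sum_Q(\chi_Q-\epsilon)_+\le\frac{2KT}{D}\cdot\frac1{4\epsilon}\cdot\frac{\epsilon^2\bar\Lambda}{\rho^2}=\frac B2 .
$$

Adding the two parts proves the lemma. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

All three terms of Eq. 1 come from one family of instances. We first show that the NTK ball contains its reward functions.

**Lemma A.6** (Separated points). Suppose that finitely many points of $\mathbb S^p$ have nonnegative inner products and pairwise distances at least $\alpha\in(0,1]$. Then their Gram matrix under $\kappa$ satisfies $\mathbf H\succeq c\alpha\mathbf I$.

*Proof.* Write $\kappa(\mathbf x,\mathbf y)=\sum_na_n(\mathbf x^\top\mathbf y)^n$ with $a_n\ge0$. Each factor $\kappa_0(\Sigma^{(l-1)})$ in Def. 2.1 has nonnegative coefficients and constant term at least $1/2$. So $\tilde\Sigma^{(L)}(u)$ dominates $2^{1-L}u\arcsin(u)/\pi$ coefficient by coefficient. The coefficient of $u^{2i+2}$ in $u\arcsin u$ is $\binom{2i}{i}4^{-i}/(2i+1)\gtrsim(i+1)^{-3/2}$. Therefore $\sum_{n\ge n_0}a_n\gtrsim n_0^{-1/2}$ for all $n_0\ge1$.

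Let $\mathbf M_n$ be the positive semidefinite matrix with entries $(\mathbf x^\top\mathbf y)^n$. These entries lie between $0$ and $e^{-n\|\mathbf x-\mathbf y\|_2^2/2}$. By a volume argument, at most $(2i+3)^{p+1}$ of the points lie within distance $(i+1)\alpha$ of a given one. Each off-diagonal row sum of $\mathbf M_n$ is thus at most

$$
\sum_{i\ge1}(2i+3)^{p+1}e^{-ni^2\alpha^2/2}.
$$

This is at most $1/2$ for all $n\ge n_0$, for some $n_0\asymp\alpha^{-2}$. For such $n$ we have $\mathbf M_n\succeq\mathbf I/2$. Hence $\mathbf H=\sum_na_n\mathbf M_n\succeq c\alpha\mathbf I$. ∎

**The instances.** Take positive integers $j,M,k,n$ and a gap $\Delta>0$. In this subsection $D=jMk$. For a small constant $c_1$, we require

$$
k\le K-1,\qquad 2nMD\le T,\qquad \Delta\le c_1S\,j^{-1/2}D^{-1/(2p)}.\tag{18}
$$

Choose $D+1$ points in the open positive orthant of $\mathbb S^p$, at pairwise distances $\gtrsim D^{-1/p}$. One point is *safe* and has mean $\Delta$. The others are *risky*. They are divided into $j$ groups, each consisting of $M$ blocks of $k$ points.

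A *menu* consists of one block and $K-k$ copies of the safe point. Each of the $jM$ menus is offered $2nMk$ times, in a fixed order. This takes $2nMD\le T$ rounds. Any remaining rounds offer only the safe point.

The groups are drawn independently. With probability $1/2$ a group has no good point, and otherwise one uniformly chosen point in it is *good*. Good points have mean $2\Delta$. All other risky points are *bad* and have mean $0$.

The vector of means has squared Euclidean norm at most $5j\Delta^2$. By Lemma A.6, its minimum-norm interpolant $h$ satisfies $\|h\|_{\mathcal H}^2\lesssim j\Delta^2D^{1/p}$. We fix $c_1$ so that $\|h\|_{\mathcal H}\le S/2$.

Each point has its own independent sequence of rewards, and its $i$-th pull returns the $i$-th entry. The law of that sequence depends only on whether the point is safe, good or bad.

**Lemma A.7** (Regret on the instances). Suppose that Eq. 18 holds and that the algorithm learns about the draw only through its rewards. Suppose also that the laws of the first $n-1$ rewards of a good point and of a bad point are within total variation distance $1/4$. Then the expected regret, averaged over the draw, is at least $\frac38nD\Delta$.

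*Proof.* Fix a group and condition on the draws of all other groups. Let $P_0$ be the law of the interaction when this group has no good point. Let $P_y$ be the law when its point $y$ is good. Let $A_y$ be the event that $y$ is pulled at least $n$ times.

The event $A_y$ depends on the rewards of $y$ only through the first $n-1$ of them. Hence $P_y(A_y)\le P_0(A_y)+1/4$. Let $\bar P$ be the average of $P_0(A_y)$ over the $Mk$ points of the group.

Under $P_0$, every risky pull in the group costs $\Delta$. The expected regret on the group's menus is then at least $nMk\Delta\bar P$.

Under $P_y$, if $A_y$ fails, the menu of $y$ costs at least $(2nMk-n)\Delta\ge nMk\Delta$. Averaged over $y$, the expected regret on the group's menus is at least $nMk\Delta(3/4-\bar P)$.

The mean of these two bounds is $\frac38nMk\Delta$. Summing over the $j$ groups proves the lemma. ∎

#### A.4.1 Proof of Theorem 4.3

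It suffices to bound the worst-case expected regret from below by each term separately. In the constructions for $\Psi_0$ and $\Psi_1$, the value $\sigma_t$ is one fixed number, so revealing it gives no information.

**The term $\Psi_0$.** Use noiseless rewards and $\sigma_t=0$. Take

$$
j=n=1,\qquad k=\min\{K-1,\lfloor T/2\rfloor\},\qquad M=\big\lfloor\sqrt{T/(2k)}\big\rfloor,\qquad \Delta=c_1SD^{-1/(2p)}.
$$

Then Eq. 18 holds and $D\asymp\sqrt{T\min\{K,T\}}$. The total variation condition is vacuous for $n=1$. Lemma A.7 gives regret $\gtrsim SD^{1-1/(2p)}\asymp\Psi_0$.

**The term $\Psi_1$.** Assume $\Lambda_0>0$. Let $F(x)=ST\min\{1,\sqrt{K/x}\}\,x^{-1/(2p)}$, a decreasing function, and let $D_*$ solve $\sqrt{D_*\Lambda_0}=F(D_*)$. Solving for each branch of the minimum shows that this common value is $\Psi_1(\Lambda_0)$. We have $D_*\ge1$, because $F(1)=ST\ge\sqrt{\Lambda_0}$.

If $D_*>T/2$, then

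$$
\Psi_1(\Lambda_0)\le F(T/2)\lesssim S\sqrt{T\min\{K,T\}}\;T^{-1/(2p)}\le\Psi_0,
$$

and the previous construction suffices. Otherwise take

$$
M=1,\quad k=\min\{K-1,\lfloor D_*\rfloor\},\quad j=\lfloor D_*/k\rfloor,\quad n=\lfloor T/(2D)\rfloor,\quad \Delta=c_2F(D_*)/T .
$$

Then $D_*/2\le D\le D_*$, $n\ge1$ and $j\le2\max\{1,D_*/K\}$. So Eq. 18 holds when $c_2$ is small.

Put $\sigma_t=\sigma=\sqrt{\Lambda_0/T}$. Then $n\Delta^2\le(T/D_*)\,c_2^2D_*\Lambda_0/T^2=c_2^2\sigma^2$. Let all rewards be independent with values $\pm\sigma/2$ and the prescribed means, which is possible for small $c_2$. The Kullback–Leibler divergence of a bad reward from a good one is

$$
-\tfrac12\log(1-16\Delta^2/\sigma^2)\le16\Delta^2/\sigma^2 .
$$

For $c_2^2\le1/128$, Pinsker's inequality gives the total variation condition. Lemma A.7 gives regret $\gtrsim T\Delta\asymp\Psi_1(\Lambda_0)$. This proves part 1.

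**The term $\Psi_2$.** Let $\Lambda_0\ge1$ and now put $D_*=\Psi_2(\Lambda_0)/6$. If $D_*<1$, part 1 suffices, since $\Psi_1(\Lambda_0)\ge\sqrt{\Lambda_0}\ge1$. Assume $D_*\ge1$. The three entries of $\Psi_2$ give

$$
D_*^{1+1/(2p)}\max\Big\{1,\sqrt{\frac{D_*}K},\frac{D_*}{K\sqrt{\Lambda_0}}\Big\}\le\frac{ST}6.\tag{19}
$$

Take

$$
k=\min\{K-1,\lfloor D_*\rfloor\},\qquad j=\big\lfloor\min\{\Lambda_0,D_*/k\}\big\rfloor,\qquad M=\lfloor D_*/(jk)\rfloor .
$$

Then $D_*/2\le D\le D_*$ and $D_*/k\le2\max\{1,D_*/K\}$. Therefore

$$
M\sqrt j\le\frac{D_*}{k\sqrt j}\le\sqrt2\max\Big\{\frac{D_*}{k\sqrt{\Lambda_0}},\sqrt{\frac{D_*}k}\Big\}\le3\max\Big\{1,\sqrt{\frac{D_*}K},\frac{D_*}{K\sqrt{\Lambda_0}}\Big\}.
$$

Together with Eq. 19, this gives $T/(2MD)\ge\sqrt j\,D^{1/(2p)}/S\ge1$. Put $n=\lfloor T/(2MD)\rfloor$ and $\Delta=c_3/n$, where $c_3=\min\{c_1/2,1/8\}$. Then Eq. 18 holds.

Safe and bad points are noiseless. The first $n$ rewards of a good point are independent Bernoulli variables with mean $2\Delta$, and its later rewards equal $2\Delta$. Let $\sigma_t^2$ be the conditional variance of the reward. Then Eq. 2 holds, and surely $\Lambda\le2jn\Delta\le j\le\Lambda_0$.

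The first $n-1$ rewards of a good point are all zero, like those of a bad point, except with probability at most $2n\Delta\le1/4$. Since the $\sigma_t$ are hidden, Lemma A.7 applies. It gives regret at least $\frac38c_3D\gtrsim\Psi_2(\Lambda_0)$. This proves part 2.

**A positive definite NTK matrix.** Replace the $TK$ context occurrences by distinct points of the orthant that are $\alpha$-separated and lie within $O(\alpha)$ of the originals. In this paragraph $\alpha\to0$ with all other parameters fixed. All copies of a point keep its mean and share its reward sequence, so the regret bounds are unchanged.

Smooth compactly supported functions are dense in $H^{(p+2)/2}(\mathbb R^{p+1})$, and this space embeds into the $\frac12$-Hölder functions. By the extension in Apd. A.3.1, it follows that $|h(\mathbf x)-h(\mathbf y)|=o(\|\mathbf x-\mathbf y\|_2^{1/2})$. The prescribed means at the new points thus differ from the values of $h$ by $o(\sqrt\alpha)$.

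By Lemma A.6, the new Gram matrix is at least $c\alpha\mathbf I$. It is therefore positive definite, and the differences are interpolated by a function of norm $o(1)$. There are finitely many instances, so for small $\alpha$ every corrected reward function has norm at most $S$. ∎

#### A.4.2 Proof of Corollary 4.4

Apply Thms. 4.1 and 4.2 with $\delta=1/T$. The failure event adds at most $4$ to the expected regret. Since $ST\ge\sqrt{\Lambda_0}\ge1$, Eq. 1 gives $\Psi_1(\Lambda_0)\ge\sqrt{\Lambda_0}\ge1$. For fixed $d$, the first term of each theorem is therefore absorbed by the second. Also $\Psi_{\rm pr}(1+\Lambda_0)\le\sqrt2\,\Psi_{\rm pr}(\Lambda_0)$ by Eq. 12.

The matching lower bounds are given by Thm. 4.3, whose instances satisfy Asm. 2.2 with $\boldsymbol\theta^*=\mathbf 0$. ∎
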